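\documentclass[onecolumn,aps]{revtex4}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\T}{^{\rm T}}

\begin{document}

\title{A short derivation of the corrected AIC for seemingly unrelated regressions models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of van Velsen's formula for the bias of Akaike's information criterion (AIC) in seemingly unrelated regressions models, and of the lower bound that defines the corrected criterion (AICc). An exact matrix identity reduces the calculation to first-order approximations, and the lower bound becomes a sum of squares. For sample size $N$, the error of the formula is shown to be $O(N^{-3/2})$, uniformly in the covariates and the true parameters.
\end{abstract}

\maketitle

\section{Introduction}

Akaike's information criterion (AIC) ranks fitted models by estimating their expected Kullback-Leibler information \cite{akaike73}. For a Gaussian linear regression model that contains the truth, the bias of this estimate is known exactly, and removing it gives the corrected criterion AICc \cite{sugiura78,hurvich89}. The same is true of multivariate regression \cite{bedrick94}, where the residual cross-product matrix has a Wishart distribution and is independent of the fitted coefficients. In seemingly unrelated regressions models \cite{zellner62,srivastava87}, each response has its own covariates and both properties generally fail. The likelihood may even have several local maxima \cite{drton04}.

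Van Velsen \cite{velsen09} found the bias of AIC in these models to order $N^{-1}$, where $N$ is the sample size, and bounded its coefficient in terms of the model dimensions. That derivation is the only one known to us. It expands the inverse of the fitted covariance matrix to third order and the fitted projection matrix to second order, and then averages polynomials of degree up to eight in the errors. The remainder is controlled in probability, which by itself does not control its expectation. The bound on the coefficient is obtained from three separate extremal problems.

Our aim is a simpler proof of both results. We compare the cross-product matrix of the residuals with that of the true errors, which does have a Wishart distribution. The likelihood equations give two traces of the difference exactly. What remains requires only first-order approximations of the estimators and Gaussian moments of degree four. The same calculation exhibits the gap in the bound as a sum of squares.

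Several ingredients are borrowed. The mean of an inverse Wishart matrix is the basis of Ref.\ \cite{bedrick94}. Splitting an estimator into the generalized least squares estimator for known covariance and an independent correction is a classical device \cite{kackar84,rothenberg84,eaton}. The passage to an orthogonal projection and the elementary bound on its partial trace over subjects appear in Appendix B of Ref.\ \cite{velsen09}. No result of that paper is assumed.

Section \ref{aicaicc} states the results, Sec.\ \ref{example} checks them in a solvable case, and Sec.\ \ref{discussion} interprets them. The bias formula is proved in Appendix \ref{AppendixA} and the lower bound in Appendix \ref{AppendixB}.

\section{AIC and AIC\lowercase{c}}
\label{aicaicc}

We keep the notation of Ref.\ \cite{velsen09}. The candidate model for the $N\times p$ response matrix is
\begin{equation}
Y=ZB+U,
\end{equation}
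where $Z$ is a fixed $N\times M$ matrix of rank $M$, and the rows of $U$ are independent $N_p(0,\Sigma)$ vectors with $\Sigma$ positive definite. Response $j$ uses a non-empty set $\mathcal J_j$ of covariates. We call $B$ admissible if $B_{mj}=0$ for $m\notin\mathcal J_j$, which leaves $K=\sum_j|\mathcal J_j|$ free coefficients. The numbers $p$ and $M$ and the sets $\mathcal J_j$ are fixed as $N$ grows.

The candidate is assumed to be correctly specified or overspecified. That is, $Y=ZB_0+\mathcal E$, where $B_0$ is admissible and $\mathcal E$ has independent $N_p(0,\Sigma_0)$ rows with $\Sigma_0$ positive definite. Let $E_0$ denote the corresponding expectation, and let $(\hat B,\hat\Sigma)$ be any measurable choice of global maximizer of the likelihood. The Kullback-Leibler information and its estimator are
\begin{align}
\Delta(B,\Sigma)&=Np\ln2\pi+N\ln\Det\Sigma+\Tr\{(B-B_0)\T Z\T Z(B-B_0)\Sigma^{-1}\}+N\Tr(\Sigma_0\Sigma^{-1}),\label{KL}\\
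{\rm AIC}&=Np\ln2\pi+N\ln\Det\hat\Sigma+Np+2K+p(p+1).\label{aic}
\end{align}

Let $X_j$ consist of the columns of $Z$ indexed by $\mathcal J_j$, and put
\begin{equation}
X={\rm diag}(X_1,\ldots,X_p),\qquad
P_0=X\{X\T(\Sigma_0^{-1}\otimes\openone_N)X\}^{-1}X\T(\Sigma_0^{-1}\otimes\openone_N).
\label{P0}
\end{equation}
For an $Np\times Np$ matrix $Q$, we write $Q_{in,jm}$ for entry $(n,m)$ of its $N\times N$ block $(i,j)$. The partial traces and the partial transpose are the linear maps determined, for $a$ of size $p\times p$ and $b$ of size $N\times N$, by
\begin{equation}
\Tr_{\rm S}(a\otimes b)=a\Tr b,\qquad \Tr_{\rm R}(a\otimes b)=b\Tr a,\qquad (a\otimes b)^{{\rm T}_{\rm S}}=a\otimes b\T.
\label{partial}
\end{equation}

In Appendix \ref{AppendixA}, we prove that
\begin{equation}
\mathcal B_{\rm AIC}=E_0\{{\rm AIC}-\Delta(\hat B,\hat\Sigma)\}=-N^{-1}\beta(\Sigma_0)+O(N^{-3/2}),
\label{BAIC}
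\end{equation}
with van Velsen's coefficient
\begin{equation}
\beta(\Sigma_0)=6K(p+1)+2\Tr\{(\Tr_{\rm S}P_0)^2\}-3\tau+p(p+1)^2,\qquad
\tau=\Tr(P_0P_0^{{\rm T}_{\rm S}})+\Tr\{(\Tr_{\rm R}P_0)(\Tr_{\rm R}P_0\T)\}.
\label{beta}
\end{equation}
The remainder, given as $o(N^{-1})$ in Ref.\ \cite{velsen09}, is at most $cN^{-3/2}$ in absolute value for $N\ge N_0$, where $c$ and $N_0$ depend only on $p$ and $M$.

In Appendix \ref{AppendixB}, we prove that
\begin{equation}
\inf_\Omega\beta(\Omega)\ge\beta^*=3K(p+1)+2K^2p^{-1}+p(p+1)^2,
\label{ineq}
\end{equation}
where $\Omega$ ranges over the positive definite $p\times p$ matrices, and that equality holds exactly when all the sets $\mathcal J_j$ coincide. We also show there that $\beta(\Sigma_0)$ converges if $N^{-1}Z\T Z$ has a positive definite limit. In that case, Eqs.\ (\ref{BAIC}) and (\ref{ineq}) show that the bias of ${\rm AICc}={\rm AIC}+N^{-1}\beta^*$ obeys
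\begin{equation}
\lim_{N\to\infty}N\mathcal B_{\rm AIC}<\lim_{N\to\infty}N\mathcal B_{\rm AICc}\le0.
\label{comparison}
\end{equation}

\section{A solvable example}
\label{example}

The following check is not needed for the proofs. Take $p=2$, $B_0=0$, $\Sigma_0=\openone_2$ and $\mathcal J_1\subseteq\mathcal J_2$, with $k_j=|\mathcal J_j|$. Then $\Tr_{\rm S}P_0={\rm diag}(k_1,k_2)$ and $\tau=2K+2k_1$, so Eq.\ (\ref{beta}) gives
\begin{equation}
\beta(\Sigma_0)=(2k_1^2+6k_1+4)+(2k_2^2+12k_2+14).
\label{check}
\end{equation}

Here the likelihood factorizes into two ordinary regressions: the first response $y_1$ on $X_1$, and the second response $y_2$ on $(X_2,y_1)$. Their residual sums of squares are $\chi^2_{N-k_1}$ and $\chi^2_{N-k_2-1}$ variables, each independent of the fitted coefficients of its own regression. The fitted coefficient of $y_1$ has mean square $s=(N-k_2-2)^{-1}$, and the expected sums of squared prediction errors are $N+k_1$ and $(N+k_2)(1+s)$. For $N>k_2+3$, therefore,
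\begin{equation}
-\mathcal B_{\rm AIC}=\frac{N(N+k_1)}{N-k_1-2}+\frac{N(N+k_2)(N-k_2-1)}{(N-k_2-2)(N-k_2-3)}-2N-2K-6.
\end{equation}
The terms of orders $N$ and $1$ cancel, and the coefficients of $N^{-1}$ in the two fractions are the two brackets of Eq.\ (\ref{check}).

\section{Discussion}
\label{discussion}

The proof explains the bias that AICc leaves uncorrected. Equation (\ref{squares}) below splits $\beta-\beta^*$ into two parts. One measures how unevenly the $K$ coefficients are spread over the directions of the standardized response space. The other is, to leading order, $3N$ times the mean squared standardized distance between the maximum likelihood fit and the fit that would be used if $\Sigma_0$ were known. Both vanish in multivariate regression. As in Ref.\ \cite{velsen09}, normality and the admissibility of $B_0$ are essential to the argument. Convergence of $N^{-1}Z\T Z$ is used only for the existence of the limits in Eq.\ (\ref{comparison}).

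\appendix

\section{Bias of AIC}
\label{AppendixA}

We prove Eq.\ (\ref{BAIC}) by deriving an exact identity, finding the leading terms of its ingredients, and averaging. Throughout, $N\ge M+p$, and matrices carry the inner product $\Tr(x\T y)$ with norm $|x|$.

\subsection{An exact identity}
\label{A1}

The matrix $G=\mathcal E\Sigma_0^{-1/2}$ has independent standard normal entries. Let $V$ be the $K$-dimensional space of matrices $ZB\Sigma_0^{-1/2}$ with $B$ admissible, and let $x\mapsto\mathcal A[x]$ be the orthogonal projection onto $V$. With $\Pi=Z(Z\T Z)^{-1}Z\T$, write
\begin{equation}
G=u+v+w,\qquad u=\mathcal A[G],\qquad v=\Pi G-u,\qquad w=G-\Pi G.
\end{equation}
The three parts are independent standard Gaussian vectors in orthogonal subspaces, of dimensions $K$, $Mp-K$ and $(N-M)p$, and $Z\T w=0$. The matrices $W_0=G\T G$ and $W=w\T w$ are Wishart with identity scale and with $N$ and $N-M$ degrees of freedom. Both are almost surely invertible.

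We describe the fit by
\begin{equation}
F=Z(\hat B-B_0)\Sigma_0^{-1/2},\qquad d=F-u,\qquad r=v-d,\qquad \Lambda=\Sigma_0^{1/2}\hat\Sigma^{-1}\Sigma_0^{1/2}.
\end{equation}
Then $F,d\in V$, the standardized residual is $G-F=w+r$, and Eqs.\ (\ref{KL}) and (\ref{aic}) give
\begin{equation}
\mathcal B_{\rm AIC}=Np+2K+p(p+1)-E_0\Gamma,\qquad \Gamma=N\Tr\Lambda+\Tr(\Lambda F\T F).
\label{Gamma}
\end{equation}

Maximizing the likelihood first over $\Sigma$ shows that $N\Lambda^{-1}=W+r\T r$ and that $d$ minimizes $\Det\{W+(v-d)\T(v-d)\}$ over $V$. A minimum exists because the determinant tends to infinity with $|d|$. This problem involves only $(v,W)$. We break any ties by a rule that depends only on $(v,W)$, say by taking the lexicographically first minimizer, so that $(d,\Lambda)$ is independent of $u$. Other choices are treated at the end of this Appendix.

At the minimum, $\Tr(x\T r\Lambda)=0$ for all $x\in V$. Since $\mathcal A[r]=-d$, this condition can be written as
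\begin{equation}
d=\mathcal A[r(\Lambda-\openone_p)].
\label{score}
\end{equation}
Now consider the difference of the two cross-product matrices,
\begin{equation}
D=W_0-N\Lambda^{-1}=(u+v)\T(u+v)-r\T r=F\T F+F\T r+r\T F.
\label{D}
\end{equation}
Because $v$ is orthogonal to $u$ and $d$, and $r\Lambda$ is orthogonal to $F$,
\begin{equation}
\Tr D=|u|^2-|d|^2,\qquad \Tr(\Lambda D)=\Tr(\Lambda F\T F).
\label{traces}
\end{equation}
The definition of $D$ also gives
\begin{equation}
\Lambda-NW_0^{-1}=\Lambda DW_0^{-1}=N^{-1}\Lambda D(\Lambda-W_0^{-1}D\Lambda),
\label{resolvent}
\end{equation}
where the second equality uses the transpose of the first. Hence $N\Tr\Lambda=N^2\Tr W_0^{-1}+\Tr(\Lambda^2D)-\Tr(\Lambda DW_0^{-1}D\Lambda)$. Inserting $\Lambda^2=2\Lambda-\openone_p+(\Lambda-\openone_p)^2$ and using Eq.\ (\ref{traces}), we arrive at
\begin{equation}
\Gamma=N^2\Tr W_0^{-1}-|u|^2+|d|^2+\Tr\{(\Lambda-\openone_p)^2D\}-\Tr(\Lambda DW_0^{-1}D\Lambda)+3\Tr(\Lambda F\T F).
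\label{identity}
\end{equation}
The only large term in this identity is the first, and it does not involve the estimators.

\subsection{Leading terms}
\label{A2}

We write $x=O_*(N^{-a})$ if, for every $q\ge1$, the moment $E_0|N^ax|^q$ is bounded for all large $N$, with bound and threshold depending only on $q$, $p$ and $M$. By H\"older's inequality, such estimates may be multiplied and averaged. Clearly $u,v=O_*(1)$.

We use two elementary facts about a Wishart matrix with identity scale and $n$ degrees of freedom. First, it is a sum of $n$ independent copies of $\xi\xi\T$, with $\xi$ standard normal. Thus $H=N^{-1}(W-E_0W)$ satisfies
\begin{equation}
H=O_*(N^{-1/2}),\qquad E_0(H_{ij}H_{kl})=(N-M)N^{-2}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\label{H}
\end{equation}
Second, each diagonal entry of its inverse is the reciprocal of a $\chi^2_{n-p+1}$ variable, namely the squared distance of one Gaussian column from the span of the others. The off-diagonal entries have mean zero by sign symmetry. The $q$-th moment of $1/\chi^2_k$ is $\prod_{l=1}^q(k-2l)^{-1}$ for integers $q<k/2$, so
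\begin{equation}
W^{-1},\,W_0^{-1}=O_*(N^{-1}),\qquad E_0W_0^{-1}=(N-p-1)^{-1}\openone_p.
\label{inverse}
\end{equation}

Comparing the minimizer with $d=0$, and noting that $W^{-1}r\T r$ and $W^{-1}v\T v$ have non-negative eigenvalues, we get
\begin{equation}
1+\frac{|r|^2}{\Tr W}\le1+\Tr(W^{-1}r\T r)\le\Det(\openone_p+W^{-1}r\T r)\le\Det(\openone_p+W^{-1}v\T v)=1+O_*(N^{-1}).
\end{equation}
Therefore $r=O_*(1)$ and $\Lambda^{-1}=\openone_p+H+O_*(N^{-1})$. Also $\Lambda=O_*(1)$, since $0<\Lambda\le NW^{-1}$. The relation $\Lambda-\openone_p=-\Lambda(\Lambda^{-1}-\openone_p)$ and Eq.\ (\ref{score}) now show that $\Lambda-\openone_p$ and $d$ are $O_*(N^{-1/2})$. Substituting this back into the same two relations gives
\begin{equation}
\Lambda=\openone_p-H+O_*(N^{-1}),\qquad d=-\mathcal A[vH]+O_*(N^{-1}).
\label{first}
\end{equation}
Finally, put $\Psi=u\T v+v\T u$ and $D_0=u\T u+\Psi$. By Eqs.\ (\ref{D}) and (\ref{resolvent}),
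\begin{equation}
D=D_0+O_*(N^{-1/2}),\qquad NW_0^{-1}=\openone_p+O_*(N^{-1/2}).
\label{zeroth}
\end{equation}

\subsection{Expectation of Eq.\ (\ref{identity})}
\label{A3}

We first express the traces in Eq.\ (\ref{beta}) as moments. When columns are stacked, $V$ becomes the column space of $(\Sigma_0^{-1/2}\otimes\openone_N)X$, so $\mathcal A$ has the matrix $(\Sigma_0^{-1/2}\otimes\openone_N)P_0(\Sigma_0^{1/2}\otimes\openone_N)$. By Eq.\ (\ref{partial}), this conjugation commutes with ${\rm T}_{\rm S}$, preserves $\Tr_{\rm R}$ and changes $\Tr_{\rm S}$ by a similarity. We may thus replace $P_0$ by $\mathcal A$ in Eq.\ (\ref{beta}). With $C=\Tr_{\rm S}\mathcal A$, which is symmetric with trace $K$, and $\kappa=K(p+1)-\tau$, that equation reads
\begin{equation}
\beta(\Sigma_0)=3K(p+1)+2|C|^2+3\kappa+p(p+1)^2.
\label{beta2}
\end{equation}

The linear functional
\begin{equation}
\phi(Q)=\sum_{i,j,n,m}(\mathcal A_{in,im}Q_{jn,jm}+\mathcal A_{in,jm}Q_{jn,im})
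\end{equation}
has $\phi(\mathcal A)=\tau$ and $\phi(\openone_{Np})=K(p+1)$. The matrices $u$ and $g=v+w$ are independent, with covariances $\mathcal A$ and $\openone_{Np}-\mathcal A$, and $u\T v=u\T g$. So $E_0(u\T u)=C$, and the pairing formula for four Gaussian factors gives
\begin{align}
E_0|u\T u|^2&=\sum_{i,j,n,m}E_0(u_{ni}u_{nj}u_{mi}u_{mj})=|C|^2+\phi(\mathcal A)=|C|^2+\tau,\\
\tfrac12E_0|\Psi|^2&=\sum_{i,j,n,m}E_0(u_{ni}u_{mi}g_{nj}g_{mj}+u_{ni}u_{mj}g_{nj}g_{mi})=\phi(\openone_{Np}-\mathcal A)=\kappa.\label{kappa}
\end{align}
As $\Psi$ has mean zero given $u$, it follows that $E_0D_0=C$ and $E_0|D_0|^2=\mu$, where
\begin{equation}
\mu=|C|^2+\tau+2\kappa=|C|^2+K(p+1)+\kappa.
\end{equation}

We can now average the six terms of Eq.\ (\ref{identity}). Let $\simeq$ denote equality up to $O(N^{-3/2})$. Equations (\ref{H}), (\ref{inverse}), (\ref{first}) and (\ref{zeroth}), with the independence of $u$, $v$ and $H$, give the first five:
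\begin{align}
E_0(N^2\Tr W_0^{-1})&=N^2p/(N-p-1)\simeq Np+p(p+1)+N^{-1}p(p+1)^2,\\
E_0|u|^2&=K,\\
E_0|d|^2&\simeq E_0|\mathcal A[vH]|^2=E_0\{\Tr(u\T vH)\}^2=\tfrac14E_0\{\Tr(\Psi H)\}^2\simeq N^{-1}\kappa,\label{dd}\\
E_0\Tr\{(\Lambda-\openone_p)^2D\}&\simeq\Tr\{E_0(H^2)\,C\}\simeq N^{-1}K(p+1),\\
E_0\Tr(\Lambda DW_0^{-1}D\Lambda)&\simeq N^{-1}E_0|D_0|^2=N^{-1}\mu.
\end{align}
In Eq.\ (\ref{dd}) we used that, for fixed $x$, the mean square of $\Tr(u\T x)$ is $|\mathcal A[x]|^2$.

For the sixth term, the first equality of Eq.\ (\ref{resolvent}) gives $E_0\Lambda\simeq\openone_p+N^{-1}\{(p+1)\openone_p+C\}$. Since $F=u+d$, where $u$ has mean zero and is independent of $(d,\Lambda)$,
\begin{equation}
E_0\Tr(\Lambda F\T F)=\Tr(C\,E_0\Lambda)+E_0\Tr(\Lambda d\T d)\simeq K+N^{-1}\{K(p+1)+|C|^2+\kappa\}=K+N^{-1}\mu.
\label{sixth}
\end{equation}
Adding the six contributions yields
\begin{equation}
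E_0\Gamma\simeq Np+2K+p(p+1)+N^{-1}\{p(p+1)^2+\kappa+K(p+1)+2\mu\}.
\end{equation}
The expression in braces is $\beta(\Sigma_0)$, by Eq.\ (\ref{beta2}). With Eq.\ (\ref{Gamma}), this proves Eq.\ (\ref{BAIC}).

The rule for ties entered only in Eq.\ (\ref{sixth}). If primes denote any other measurable choice of global maximizer, Eq.\ (\ref{first}) gives $r-r'=O_*(N^{-1})$, whence $\Lambda-\Lambda'=O_*(N^{-2})$. Equation (\ref{score}) then gives $d-d'=O_*(N^{-3/2})$. So $\Tr(\Lambda F\T F)$ changes by $O_*(N^{-3/2})$, and the result is the same.

\section{Proof of Eq.\ (\ref{ineq})}
\label{AppendixB}

Set $\Sigma_0=\Omega$. Because $\Tr C=K$, Eqs.\ (\ref{beta2}) and (\ref{kappa}) give
\begin{equation}
\beta(\Omega)-\beta^*=2\,|C-Kp^{-1}\openone_p|^2+\tfrac32E_0|\Psi|^2\ge0,
\label{squares}
\end{equation}
which is Eq.\ (\ref{ineq}). If all the sets $\mathcal J_j$ coincide, $\mathcal A$ projects every column onto the same space of dimension $K/p$. Then $C=Kp^{-1}\openone_p$ and $u\T v=0$, so both squares vanish.

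Otherwise, choose $m\in\mathcal J_i\setminus\mathcal J_j$. With $e_k$ denoting coordinate vectors, let $z$, $\tilde z$, $a$ and $b$ be the unit vectors along $Ze_m$, $Z(Z\T Z)^{-1}e_m$, $\Omega^{-1/2}e_i$ and $\Omega^{1/2}e_j$. The unit matrix $x_1=za\T$ lies in $V$. The unit matrix $y_1=\tilde zb\T$ lies in the subspace of $v$, because $\Pi y_1=y_1$ and its inner product with $ZB\Omega^{-1/2}$ is a multiple of $B_{mj}$, which is zero for admissible $B$. Extend them to orthonormal bases $(x_k)$ and $(y_l)$ of the two subspaces. Then $\Psi$ is a combination of the matrices $x_k\T y_l+y_l\T x_k$ with centered, uncorrelated coefficients of unit variance. Keeping one term,
\begin{equation}
E_0|\Psi|^2\ge(z\T\tilde z)^2\,|ab\T+ba\T|^2\ge2(z\T\tilde z)^2=\frac{2}{(Z\T Z)_{mm}\{(Z\T Z)^{-1}\}_{mm}}.
\end{equation}
This bound is positive and does not depend on $\Omega$, so the inequality in Eq.\ (\ref{ineq}) is strict.

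It remains to justify the limits in Eq.\ (\ref{comparison}). By Eq.\ (\ref{P0}), each $N\times N$ block of $P_0$ has the form $N^{-1}ZQZ\T$, where the $M\times M$ matrix $Q$ is a continuous function of the positive definite matrix $N^{-1}Z\T Z$. By cyclicity of the trace, $\beta(\Sigma_0)$ is also a continuous function of $N^{-1}Z\T Z$. It therefore converges whenever that matrix has a positive definite limit.

\end{document}
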